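# SHARP LIMITS ON THE DRIFT OF SELF-CENTERED AMBIGUITY SETS IN REJECT INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally robust reject inference confines an adversary to a Kullback–Leibler ball around the learner's current estimate. That estimate is computed from labels the adversary generates, so the adversary can drag the ball. We ask how much of this drift can be prevented by choosing a different center, and we answer the question for every sublinear error exponent required of the center on i.i.d. data. After a warm start of $B$ labels, the posterior mean loses its entire profit margin within $O(B)$ further labels. Every monotone center eventually does so too. We construct the slowest one and determine its worst-case trajectory. It matches the accuracy of the posterior mean, yet dragging it by $k$ radii takes a tower of $k$ exponentials in $B$, and we identify the constant at the top of the tower. For arbitrary centers, the unavoidable drift is an explicit Fisher–Rao length that does not depend on the radius. This gives an integral test for whether collapse can be avoided.

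## 1 INTRODUCTION

A lender sees repayment only for the applicants it accepts, so each acceptance yields both a reward and a label. Wei (2021) solves the resulting Bayesian control problem. Anonymous (2027) makes it robust by letting an adversary choose each success probability from a Kullback–Leibler (KL) ball of radius $\eta$ around the posterior mean. That method is called DRRI.

This ambiguity set feeds on its own output. Low success probabilities produce failures, failures lower the center, and a lower center permits still lower probabilities. A small radius therefore does not imply a small shift. *Is this drift a defect of the posterior mean, or the price of any center that learns?*

The closest results come from data poisoning. When every new point must lie in a ball around the running mean of a sample of initial size $B$, moving that mean by $k$ radii takes about $B(e^k-1)$ points (Nelson & Joseph, 2006; Kloft & Laskov, 2012). Sliding windows can be moved faster. These results concern particular update rules. Work on robust Bayesian control also takes the update rule as given (Kim & Lim, 2016; Liang et al., 2026). To our knowledge, neither line gives a limit valid for all estimators, or an estimator attaining it.

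In this paper, we optimize over the center, requiring that on i.i.d. data it errs after time $n$ with probability at most about $e^{-g(n)}$. For monotone centers, a deterministic recursion gives the optimal trajectory and the optimal robust value at all horizons. For logarithmic $g$, the time scale $Be^k$ is replaced by a tower of $k$ exponentials, with matching bounds. Without monotonicity, the drift by time $H$ has Fisher–Rao length $\int_B^H\sqrt{2g(t)}\,t^{-3/2}dt$. All proofs are in Appendix B.

## 2 ROBUST REJECT INFERENCE WITH A GENERAL CENTER

### 2.1 Centering Rules and Robust Value

DRRI treats each covariate value separately, using an effective discount factor $\bar\gamma$. We fix one covariate value and write $H=1/(1-\bar\gamma)$. Let $Y_1,Y_2,\ldots\in\{0,1\}$ be the labels of successive accepted individuals, with running mean $\bar Y_n$. A *centering rule* $\mu$ is a sequence of maps $\mu_n:\{0,1\}^n\to[0,1]$. DRRI uses the Beta posterior mean $\hat\mu_n=(\sigma_0+n\bar Y_n)/(\nu_0+n)$.

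Fix $\eta>0$ and $p,c\in(0,1)$. With $D$ the Bernoulli KL divergence, put

$$\mathcal U(m)=\{q\in[0,1]:D(q,m)\le\eta\},\qquad \ell(m)=\min\mathcal U(m).$$

The first $B$ labels form a warm start and are i.i.d. $\mathrm{Bern}(p)$. For $n\ge B$, the adversary adaptively chooses $q_n\in\mathcal U(\mu_n)$, and $Y_{n+1}\sim\mathrm{Bern}(q_n)$. The *greedy* adversary chooses $q_n=\ell(\mu_n)$.

Let $A_t\in\{0,1\}$ be the decision at visit $t$ after the warm start, and let $N_t$ be the number of labels then available. With acceptance cost $c$, the normalized robust value is

$$V_B(\mu;H)=\frac1H\sup_\Pi\inf_q\ \mathbb E\Big[\sum_{t\ge0}\bar\gamma^tA_t(q_{N_t}-c)\Big].$$

For $\mu=\hat\mu$, this is the DRRI value averaged over the warm start and divided by $H$.

Limits are taken as $B\to\infty$ with the rule fixed, and "w.h.p." means with probability tending to one. Statements about the whole label sequence refer to the policy that always accepts. Superscripts on $\ell$, $g$ and $\exp$ denote iteration.

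**Proposition 1 (Collapse of the posterior mean).** *There is a constant $C$ such that, under the greedy adversary, w.h.p. $\hat\mu_n\le c$ for all $n\ge CB$. Hence $V_B(\hat\mu;H)\to0$ whenever $H/B\to\infty$.*

### 2.2 Reliability and Monotonicity

A constant center cannot be dragged, but it does not learn. We therefore impose an accuracy requirement. A *rate* is a continuous, concave, strictly increasing, unbounded function $g$ on $[0,\infty)$ with $g(0)=0$ and $g(t)/t\to0$. Let $\mathbb P_\rho$ be the i.i.d. $\mathrm{Bern}(\rho)$ law. A rule is *$g$-reliable* if, for every $\delta>0$,

$$\sup_{\rho\in[0,1]}\mathbb P_\rho\Big(\sup_{t\ge n}|\mu_t-\rho|>\delta\Big)\le e^{-(1-o(1))g(n)}\qquad(n\to\infty).$$

By Hoeffding's inequality, $\hat\mu$ is reliable for every rate. By Markov's inequality and a union bound, any rule with $\sup_\rho\mathbb E_\rho|\mu_n-\rho|^4=O(n^{-2})$ is reliable for $g(t)=\log(1+t)$.

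A rule is *monotone* if changing a failure into a success never lowers any $\mu_n$. Such rules still cover the lasting deployment shifts that motivate DRRI.

**Proposition 2 (Coverage of lasting shifts).** *Let $\mu$ be monotone and $g$-reliable, and let $q\in(0,1)$ satisfy $D(q,p)<\eta$. If the labels after the warm start are i.i.d. $\mathrm{Bern}(q)$, then w.h.p. $q\in\mathcal U(\mu_n)$ for all $n\ge B$.*

## 3 OPTIMAL CENTERING

### 3.1 Characterization for Monotone Rules

Write $D_+(z,m)=D(z,m)$ for $z>m$, and $D_+(z,m)=0$ otherwise. Set $r_i=p$ for $i\le B$. For $n\ge B$, define the deterministic *envelope* $m_n$ by

$$m_n=\min\Big\{m\in[0,1]:\sum_{i\le n}D_+(r_i,m)\le g(n)\Big\},\qquad r_{n+1}=\ell(m_n).\tag{1}$$

The envelope decreases to zero (Lemma 8). Define its lifetime and value by

$$T_B=\min\{n\ge B:\ell(m_n)\le c\},\qquad W_B(H)=\frac1H\sum_{n=B}^{T_B-1}\bar\gamma^{\,n-B}\big(\ell(m_n)-c\big).$$

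To attain the envelope, split the labels into blocks $((j-1)^2,j^2]$, with lengths $b_j=2j-1$ and means $z_j$. The *guarded rule* is $\mu_n^{\rm gd}=\max\{\hat\mu_n,\lambda_n\}$, where

$$\lambda_n=\min\Big\{m\in[0,1]:\sum_{i\le j}b_iD_+(z_i,m)\le g(n)+j\log(4j)\ \text{ for all }1\le j\le\sqrt n\Big\}.$$

It does not depend on $B$, $p$, $c$, $\eta$ or $H$.

**Theorem 3 (Optimal monotone center).** *Let $g$ be any rate and let $\delta>0$.*

*(a) If $\mu$ is monotone and $g$-reliable, then under the greedy adversary, w.h.p. $\mu_n\le m_n+\delta$ for all $n\ge B$.*

*(b) The guarded rule is monotone and $g$-reliable. In fact, for all $n$ and $\rho$,*

$$\mathbb P_\rho\big(|\mu_t^{\rm gd}-\rho|\le|\hat\mu_t-\rho|\ \text{ for all }t\ge n\big)\ge1-e^{-g(n)}.\tag{2}$$

*(c) Uniformly over adversaries, w.h.p. $\mu_n^{\rm gd}\ge m_n-\delta$ for all $n\ge B$.*

*(d) Uniformly in $H\ge1$, every rule in (a) has $V_B(\mu;H)\le W_B(H)+o(1)$, and $V_B(\mu^{\rm gd};H)=W_B(H)+o(1)$.*

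The sum in (1) measures the accumulated evidence that the success probability exceeded $m$. A reliable monotone rule must give up that evidence once $g(n)$ surpasses it. The guarded rule keeps it exactly that long.

### 3.2 Lifetime of the Profit Margin

**Corollary 4 (Tower law).** *Suppose that $\ell^{k+1}(p)<c<\ell^k(p)$ with $k\ge1$, and let $m^*\in(\ell(p),p)$ solve $\ell^k(m^*)=c$. Then $g^k(T_B)=\Theta(B)$. If $g$ is slowly varying, then $g^k(T_B)/B\to D(p,m^*)$. In particular, for $g(t)=a\log(1+t)$,*

$$T_B=\exp^k\Big((1+o(1))\,\frac{B\,D(p,m^*)}{a}\Big).$$

Take $a=2$. By (2), the second and fourth error moments of the guarded rule exceed those of the posterior mean by at most $n^{-2}$. Together with the fourth-moment criterion of Section 2.2, this shows that the optimal lifetime among monotone rules with fourth error moment $O(n^{-2})$ is $\exp^k(\Theta(B))$. The gain over the posterior mean has no first-order cost in mean squared error.

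### 3.3 Characterization for Arbitrary Rules

A rule that is not monotone can respond to evidence of change by raising its center. The adversary must then move slowly enough to resemble an i.i.d. source. Let $\theta(m)=2\arcsin\sqrt m$ be the Fisher–Rao coordinate, and put

$$\Delta_B(H)=\int_B^H\sqrt{\frac{2g(t)}t}\,\frac{dt}t,\qquad p_s=\theta^{-1}\big((\theta(p)-s)^+\big).$$

**Theorem 5 (Optimal unrestricted center).** *Let $g$ be any rate. There is a $g$-reliable rule $\mu^{\rm al}$, depending only on $g$ and the prior, with the following property. If $H/B\to\infty$ and $\Delta_B(H)\to s\in[0,\infty]$, then every $g$-reliable rule $\mu$ satisfies*

$$\limsup V_B(\mu;H)\le(p_s-c)^+=\lim V_B(\mu^{\rm al};H).$$

The limit is the same for every $\eta>0$. For $p>c$, some $g$-reliable rule keeps a positive limiting value however fast $H$ grows if and only if

$$\int_1^\infty\sqrt{g(t)}\;t^{-3/2}\,dt<\infty.$$

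For $g(t)=t/\log^bt$ at large $t$, this condition is $b>2$.

The extremal rule sets its center to one when it detects a change, which forces the adversary to supply successes. We do not recommend it for lending. It shows that the bound is exact and that monotonicity cannot be removed from Theorem 3.

## 4 A LENDING EXAMPLE

Take the simulation parameters $c=0.65$ and $\eta=0.01$ of Anonymous (2027), and let $p=0.9$. The first five iterates of $\ell$ are approximately $0.855$, $0.803$, $0.745$, $0.682$ and $0.615$, so $k=4$. The posterior mean has lifetime $O(B)$. Table 1 gives the optimal scales.

**Table 1:** Horizon at which the robust value vanishes. Here $A=\exp\big((\theta(p)-\theta(c))/\sqrt2\big)\approx1.55$.

| Rate $g(t)$ at large $t$ | Best monotone rule | Best unrestricted rule |
|---|---|---|
| $t/\log^2t$ | $\Theta(B\log^8B)$ | $B^{A+o(1)}$ |
| $\sqrt t$ | $\Theta(B^{16})$ | never |
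| $2\log(1+t)$ | $\exp^4(\Theta(B))$ | never |

## 5 LIMITATIONS AND CONCLUSION

The environments allowed by a self-centered ambiguity set depend on the tail behavior of its center as well as on its radius. We have determined the least possible drift at every sublinear reliability rate, with and without monotonicity.

The results have three limitations. First, they are asymptotic in $B$, and the penalty in the guard is conservative for small samples. Second, changing the center changes the set of admissible environments. A higher robust value means that fewer compounding shifts are admitted, and it does not imply higher reward in every fixed environment. Third, we treat binary labels and do not share information across covariate values.

## A RELATED WORK

### A.1 Robust Control with Learning

Kim & Lim (2016) study bandits against an entropy-penalized adversary, and Cohen & Treetanthiploet (2022) prove an index theorem under nonlinear expectations. Liang et al. (2026) place ambiguity around a Bayesian drift estimate in portfolio choice. These papers and Anonymous (2027) optimize decisions for a given way of generating ambiguity. We optimize the estimator that generates it.

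### A.2 Poisoning of Online Estimators

Proposition 1 is a stochastic counterpart of the centroid displacement bound of Nelson & Joseph (2006), and its process is a generalized urn (Hill et al., 1980). We include it as a baseline. Kloft & Laskov (2012) obtain stronger protection by further restricting the attacker, whereas our adversary governs every label after the warm start. Gradual attacks also appear in Rubinstein et al. (2009). Iverson et al. (2026) study how sensitive an accurate estimator must be when part of a fixed sample is replaced.

### A.3 Statistical Tools

The guard adapts the running intersection of a confidence sequence (Darling & Robbins, 1967), with a confidence level that changes over time. Our impossibility proofs use change of measure in the manner of Bahadur (1960) and Lai & Robbins (1985). Lemma 7 is the standard method-of-types bound, and the alarm in Theorem 5 is a likelihood-ratio test of homogeneity.

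## B TECHNICAL RESULTS

### B.1 Preliminary Lemmas

The map $\ell$ is continuous, vanishes on $[0,1-e^{-\eta}]$, and is strictly increasing afterwards. It satisfies $\ell(m)<m$ on $(0,1)$. Hence $\ell^k(p)=0$ for some finite $k$.

A rate and its iterates satisfy $g(Kt)\le Kg(t)$ for $K\ge1$. The function $D_+(z,m)$ is nondecreasing in $z$. It is convex and nonincreasing in $m$, and vanishes at $m=1$. We use Pinsker's inequality $D(z,m)\ge2(z-m)^2$ freely.

Label sequences are coupled by thresholding common independent uniform variables. Thus ordered success probabilities give ordered labels.

If an adversary depends only on the labels, its label sequence can be generated in advance. Acceptance number $j$, counted from zero, occurs no earlier than visit $j$. Therefore

$$V_B(\mu;H)\le\frac1H\sum_{j\ge0}\bar\gamma^j\,\mathbb E(q_{B+j}-c)^+.\tag{3}$$

**Lemma 6.** *Let $\mathbb Q=\bigotimes_i\mathrm{Bern}(a_i)$, where $a_i,\rho\in[\kappa,1-\kappa]$, $\kappa>0$, and $a_i=\rho$ for all but finitely many $i$. If $\sum_iD(a_i,\rho)\le G$, then for every event $E$ and $\varepsilon>0$,*

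$$\mathbb Q(E)\le e^{-\kappa^2\varepsilon^2G}+e^{(1+\varepsilon)G}\,\mathbb P_\rho(E).$$

*Proof.* Under $\mathbb Q$, the variable $\Lambda=\log(d\mathbb Q/d\mathbb P_\rho)$ is a sum of independent terms and has mean at most $G$. The range of term $i$ has length $|\operatorname{logit}a_i-\operatorname{logit}\rho|\le2|a_i-\rho|/\kappa$. The squared lengths sum to at most $2G/\kappa^2$. Hoeffding's inequality gives $\mathbb Q(\Lambda>(1+\varepsilon)G)\le e^{-\kappa^2\varepsilon^2G}$. Change measure on the complement. □

**Lemma 7.** *For all $\rho$, $j$ and $x$, we have $\mathbb P_\rho\big(\sum_{i\le j}b_iD(z_i,\rho)>x\big)\le(2j)^je^{-x}$.*

*Proof.* The vector $(z_1,\ldots,z_j)$ has at most $(2j)^j$ possible values. Each has probability at most $\exp(-\sum_ib_iD(z_i,\rho))$. □

Write $e_n(m)=\sum_{i\le n}D_+(r_i,m)$ and $e(m)=\lim_ne_n(m)$.

**Lemma 8.** *The sequences $m_n$ and $r_n$ are nonincreasing and tend to zero, and $0<m_n<p$. For $n\ge B$, we have $m_n\le m$ if and only if $e(m)\le g(n)$.*

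*Proof.* Inductively $r_i\le p$. Thus $e_n$ is continuous on $(0,1]$, diverges at zero and vanishes at $p$, which gives $0<m_n<p$. Since $r_{n+1}\le m_n$, we have $e_{n+1}(m_n)=e_n(m_n)\le g(n+1)$, so $m_{n+1}\le m_n$.

It follows that $r_i\le m_n$ for all $i>n$, so $e(m_n)=e_n(m_n)\le g(n)$. Together with $e_n\le e$, this proves the equivalence.

If $m_n\downarrow m_\infty>0$, take $m\in(\ell(m_\infty),m_\infty)$. Only finitely many $r_i$ exceed $m$, so $e(m)<\infty$. Then $m_n\le m$ for large $n$, a contradiction. □

### B.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Under the greedy adversary,

$$\hat\mu_{n+1}-\hat\mu_n=\frac{\ell(\hat\mu_n)-\hat\mu_n}{\nu_0+n+1}+\frac{Y_{n+1}-q_n}{\nu_0+n+1}.$$

The first term is nonpositive. The second terms are martingale differences with total variance at most $1/(4B)$. Let $\delta=\min\{c/2,(1-p)/3\}$. By Doob's inequality, w.h.p. their sum over every interval is at most $\delta$. Also w.h.p. $\hat\mu_B\le p+\delta$.

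On this event, $\hat\mu_t\le\hat\mu_n+\delta$ for all $B\le n\le t$, and in particular $\hat\mu_t\le p+2\delta<1$. Let $\kappa>0$ be the minimum of $m-\ell(m)$ on $[\delta,p+2\delta]$, and choose an integer $C$ with $\kappa\log C>1$. If $\hat\mu_n\ge\delta$ throughout $[B,CB]$, summing the increments gives $\hat\mu_{CB}<0$ for large $B$. So the process falls below $\delta$ by time $CB$, and then stays below $2\delta\le c$. The claim about the value follows from (3). □

*Proof of Proposition 2.* The labels lie between coupled i.i.d. sequences with parameters $\min(p,q)$ and $\max(p,q)$. By monotonicity and reliability, for each $\delta>0$, w.h.p. every $\mu_n$ with $n\ge B$ is within $\delta$ of the interval between $p$ and $q$. On that interval, $D(q,\cdot)\le D(q,p)<\eta$. Take $\delta$ small. □

### B.3 Proof of Theorem 3

**Part (a).** We prove by induction on $k$ that, for every $\delta>0$, w.h.p.

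$$\mu_n\le\max\{m_n,\ell^k(p)\}+\delta\quad\text{for all }n\ge B.\tag{4}$$

This suffices because $\ell^k(p)$ is eventually zero.

For $k=0$, take $\delta$ small enough that $\ell(p+\delta)\le p$, and let $Z$ be the coupled i.i.d. $\mathrm{Bern}(p)$ sequence. W.h.p. $\mu_n(Z)\le p+\delta$ for all $n\ge B$. On this event, $Y_{1:n}\le Z_{1:n}$ implies $\mu_n(Y)\le p+\delta$, hence $q_n\le p$, hence $Y_{n+1}\le Z_{n+1}$. Induction on $n$ gives (4).

Assume (4) for $k$. Fix $0<\delta<1-p$ and a level $m>0$ in $[\ell^{k+1}(p),p]$. Put $\rho=m+\delta$ and $T=\min\{n\ge B:m_n\le m\}$. Choose $0<\delta'\le\delta/2$ such that

$$D_+(z+\delta',\rho)\le D_+(z,\rho)+\delta^3/4\qquad(0\le z\le p).$$

Let $a_i=\max\{r_i+\delta',\rho\}$. By (4) and uniform continuity of $\ell$, w.h.p.

$$q_n\le\max\{r_{n+1},\ell^{k+1}(p)\}+\delta'\le a_{n+1}\quad\text{for all }n\ge B.$$

Thus w.h.p. $Y$ is dominated by a sequence with law $\mathbb Q=\bigotimes_i\mathrm{Bern}(a_i)$.

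If $a_i\ne\rho$, then $r_i>m+\delta/2$, so $D_+(r_i,m)\ge\delta^2/2$. Convexity in the second argument gives $D_+(r_i,\rho)\le(1-\delta)D_+(r_i,m)$. Consequently,

$$\sum_iD(a_i,\rho)\le(1-\delta/2)\,e(m)\le(1-\delta/2)\,g(T).$$

Apply Lemma 6 with $G=(1-\delta/2)g(T)$ and $\varepsilon=\delta/4$, so that $(1+\varepsilon)G\le(1-\delta/4)g(T)$. Reliability and $T\ge B$ give $\mathbb Q(\sup_{n\ge T}\mu_n>\rho+\delta)\to0$. By monotonicity, w.h.p. $\mu_n(Y)\le m+2\delta$ whenever $m_n\le m$.

Finally, take finitely many levels such that every $x\in[\ell^{k+1}(p),p]$ has a level in $[x,x+\delta]$. A union bound proves (4) for $k+1$, with $3\delta$ in place of $\delta$.

**Part (b).** Raising a label tightens every constraint defining $\lambda_n$, so the rule is monotone. If $\lambda_t>\rho$ for some $t\ge n$, then for some $j$,

$$\sum_{i\le j}b_iD(z_i,\rho)>g(n)+j\log(4j).$$

By Lemma 7, this has probability at most $\sum_{j\ge1}2^{-j}e^{-g(n)}=e^{-g(n)}$. Otherwise $\hat\mu_t\le\mu_t^{\rm gd}\le\max\{\hat\mu_t,\rho\}$ for all $t\ge n$. This proves (2), and reliability follows from that of $\hat\mu$.

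**Part (c).** We prove by induction on $k$ that, for every $\delta>0$, w.h.p. and uniformly over adversaries,

$$\mu_n^{\rm gd}\ge m_n-\delta\quad\text{for all }n\ge B\text{ with }m_n>\ell^k(p).\tag{5}$$

The case $k=0$ is vacuous. Assume (5) for $k$, and fix a level $m\in[\ell^{k+1}(p),p)$. It suffices to show that w.h.p. $\lambda_n\ge m-\delta$ whenever $m_n>m$. A finite grid of spacing $\delta$ then gives (5) for $k+1$, with $2\delta$ in place of $\delta$. We may assume $m>\delta$.

The function $f=D_+(\cdot,m-\delta)$ is continuous and nondecreasing on $[0,1]$. Hence, for some constant $C$,

$$f(z)\ge f(r)-\delta^2/2-C(r-z)^+\qquad(z,r\in[0,1]).$$

Moreover, $f(r)\ge D_+(r,m)+2\delta^2$ for $r\ge m$. Indeed, $f(r)-D_+(r,m)$ increases in $r$ and equals $D(m,m-\delta)$ at $r=m$.

Let $M\ge B$ be the last index with $r_M>m$, and set $q_n=p$ for $n<B$. If $B<t\le M$, then $\ell(m_{t-1})>m$, so $m_{t-1}>\ell^k(p)$. By (5) and uniform continuity of $\ell$, w.h.p.

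$$q_{t-1}\ge r_t-\delta^2/(4C)\quad\text{for all }t\le M.$$

Let $\xi_i$ be the sum of $Y_t-q_{t-1}$ over block $i$, so that $\mathbb E|\xi_i|\le\sqrt i$. Put $j_0=\lfloor\sqrt B\rfloor$ and $R=\sum_i|\xi_i|/\max(i,j_0)^2$. Then $\mathbb ER=O(j_0^{-1/2})$, so w.h.p. $C(2/j_0+R)\le\delta^2/4$.

Work on these two events. Given $n\ge B$ with $m_n>m$, let $j=\lfloor\sqrt{\min(n,M)}\rfloor\ge j_0$. Since $r_t$ is monotone, its oscillations within blocks sum to at most one. Therefore

$$\sum_{i\le j}\ \sum_{t\in\text{block }i}(r_t-z_i)^+\le2j+\frac{\delta^2j^2}{4C}+Rj^2.$$

The two inequalities for $f$ now give

$$\sum_{i\le j}b_if(z_i)\ge e_{j^2}(m)+\delta^2j^2\ge e_n(m)-2j\log(1/m)+\delta^2j^2.$$

The last step holds because at most $2j$ nonzero terms are omitted, each at most $\log(1/m)$. Since $e_n(m)>g(n)$, the right side exceeds $g(n)+j\log(4j)$ for large $B$. Hence $\lambda_n>m-\delta$.

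**Part (d).** The upper bound follows from (a), (3) and uniform continuity of $\ell$. For the lower bound, accept until $T_B$ labels are available and reject afterwards. By (c), for every $\delta>0$, w.h.p. $q_n\ge\ell(m_n)-\delta$ at all these acceptances. The weights $\bar\gamma^j/H$ sum to one, so both errors are uniform in $H$. □

### B.4 Proof of Corollary 4

For integers $M,N\ge B$ and $\delta\in(0,1)$, Lemma 8 gives

$$g(N)\ge M\log(1/\delta)\ \Longrightarrow\ m_N\le\ell(m_M)+\delta,\tag{6}$$

$$m_N\ge\ell(m_M)-\sqrt{g(N)/(2M)}.\tag{7}$$

For (6), only the first $M$ terms contribute to $e(\ell(m_M)+\delta)$, and each is at most $\log(1/\delta)$. For (7), apply Pinsker's inequality to the first $M$ terms of $e(m_N)\le g(N)$.

We prove three claims about sequences $N=N_B\ge B$ by induction on $k$. They also hold along subsequences.

*Claim 1. If $g^k(N)/B\to\infty$, then $\limsup m_N\le\ell^k(p)$.* The case $k=0$ is clear. For $k\ge1$, put $w=g^k(N)/B$ and $M=\lceil g(N)/\sqrt w\rceil$. Then $g^{k-1}(M)\ge\sqrt wB$ and $g(N)/M\to\infty$. Apply the induction hypothesis and (6).

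*Claim 2. If $g^{k+1}(N)/B\to0$, then $\liminf m_N\ge\ell^k(p)$.* For $k=0$, use $g(N)\ge2B(p-m_N)^2$. For $k\ge1$, put $w=g^{k+1}(N)/B$ and $M=\max\{B,\lceil g(N)/\sqrt w\rceil\}$. Then $g^k(M)=o(B)$ and $g(N)/M\to0$. Apply the induction hypothesis and (7).

Let $\psi(x)=\min\{m\in[\ell(p),p]:D(p,m)\le x\}$, which is continuous in $x$.

*Claim 3. If $g$ is slowly varying, $k\ge1$ and $g^k(N)/B\to x\in(0,\infty)$, then $m_N\to\ell^{k-1}(\psi(x))$.* For $m\ge\ell(p)$ we have $e(m)=BD_+(p,m)$, so $\max\{m_N,\ell(p)\}=\psi(g(N)/B)$. When $k=1$, we also have $g^2(N)=o(B)$, and Claim 2 completes the proof. For $k\ge2$, the function $g^{k-1}$ is slowly varying. Choose $w\to\infty$ so slowly that $M_\pm=\lceil w^{\pm1}g(N)\rceil$ both satisfy $g^{k-1}(M_\pm)/B\to x$. Apply the induction hypothesis, (6) with $M_-$, and (7) with $M_+$.

If $g^k(T_B)/B\to\infty$ along a subsequence, Claim 1 at $T_B-1$ contradicts $c>\ell^{k+1}(p)$. If it tends to zero, Claim 2 at $T_B$, with index $k-1$, contradicts $c<\ell^k(p)$. Thus $g^k(T_B)=\Theta(B)$.

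For slowly varying $g$, let $x$ be a subsequential limit of $g^k(T_B)/B$. Claim 3 at $T_B-1$ and $T_B$ gives $\ell^k(\psi(x))=c$. Since $\ell^k$ is strictly increasing where it is positive, $\psi(x)=m^*$, and so $x=D(p,m^*)$. □

### B.5 Proof of the Upper Bound in Theorem 5

Write $\tau(m)=\sqrt{m(1-m)}$, so that $\theta'=1/\tau$. Put

$$v_n=\sqrt{2g(n)/n},\qquad w_n=\sqrt{2(g(n+1)-g(n))}.$$

By concavity, $w_n\le v_n\downarrow0$. In particular, multiplying $H$ by a constant does not change the limit of $\Delta_B(H)$.

If $s>0$, fix $y\in(p_s,p)$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)s>\theta(p)-\theta(y)$. If $s=0$, take $y=p$ and $\varepsilon=1/2$. Define a schedule by $a_i=p$ for $i\le B$ and

$$\rho_n=\frac1n\sum_{i\le n}a_i,\qquad a_{n+1}=\rho_n-(1-\varepsilon)\tau(\rho_n)w_n\mathbf 1\{\rho_n>y\}\quad(n\ge B).$$

The sequence $\rho_n$ is nonincreasing. For large $B$, all $a_n$ and $\rho_n$ lie in $[y/2,p]$, so the Taylor estimates below are uniform in $n\ge B$.

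*Step 1: the schedule reaches $y$.* Fix $\zeta>0$ and let $N=\lceil\zeta H\rceil$. Since $w_n^2=v_n^2-(n+1)(v_n^2-v_{n+1}^2)$, we have

$$w_n\ge w_n^2/v_n\ge v_n-2(n+1)(v_n-v_{n+1}).$$

Hence

$$\sum_{n=B}^{N-1}\frac{w_n}{n+1}\ge\frac B{B+1}\Delta_B(N)-2v_B\longrightarrow s.$$

While $\rho_n>y$, each step lowers $\theta(\rho_n)$ by $(1-\varepsilon+o(1))w_n/(n+1)$. Thus, for large $B$, we have $a_{n+1}=\rho_n\le y$ for all $n\ge N$.

*Step 2: the schedule stays close to an i.i.d. law.* Let $K_n=\min_\rho\sum_{i\le n}D(a_i,\rho)$, where the minimum is attained at $\rho_n$. Then $K_B=0$ and

$$K_{n+1}-K_n\le D(a_{n+1},\rho_n)\le\big((1-\varepsilon)^2+o(1)\big)\big(g(n+1)-g(n)\big).$$

For large $B$, this gives $K_n\le(1-\varepsilon)g(n)$ for all $n\ge B$.

*Step 3: every reliable rule follows the schedule.* Let $\mathbb Q=\bigotimes_i\mathrm{Bern}(a_i)$. Put $n_0=B$, and let $n_{j+1}$ be the largest integer with $g(n_{j+1})\le(1+\varepsilon/3)g(n_j)$. The increments of $g$ are bounded, so $g(n_{j+1})\ge(1+\varepsilon/6)g(n_j)$ for large $B$.

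For $\delta>0$, let $E_j$ be the event that $|\mu_n-\rho_{n_{j+1}}|>\delta$ for some $n\in[n_j,n_{j+1}]$. It depends only on the first $n_{j+1}$ labels. Apply Lemma 6 to those labels, with $\rho=\rho_{n_{j+1}}$, $G=(1-\varepsilon)g(n_{j+1})$, and $\varepsilon/3$ in place of $\varepsilon$. Since $(1+\varepsilon/3)^2(1-\varepsilon)<1$, reliability gives

$$\mathbb Q(E_j)\le2e^{-c_1g(n_j)}$$

for large $B$, with $c_1>0$ independent of $j$ and $B$. Therefore $\sum_j\mathbb Q(E_j)\to0$.

By the Cauchy–Schwarz inequality,

$$\rho_{n_j}-\rho_{n_{j+1}}\le\sum_{n_j\le n<n_{j+1}}\frac{w_n}{n+1}\le\sqrt{2g(n_j)/n_j}\le v_B.$$

So under $\mathbb Q$, w.h.p. $|\mu_n-a_{n+1}|\le\delta+2v_B$ for all $n\ge B$. For small $\delta$ and large $B$, this implies $a_{n+1}\in\mathcal U(\mu_n)$.

Let the adversary choose the point of $\mathcal U(\mu_n)$ nearest to $a_{n+1}$. Under the coupling, w.h.p. it follows the schedule forever. Step 1 and (3) give $\limsup V_B(\mu;H)\le\zeta+(y-c)^+$. Let $\zeta\downarrow0$ and, if $s>0$, let $y\downarrow p_s$. □

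### B.6 Proof of Attainment in Theorem 5

Put $\bar z_j=\bar Y_{j^2}$, $\Gamma(t)=g(t)+t^{2/3}$, and

$$L_j=\sum_{i\le j}b_iD(z_i,\bar z_j)=\min_\rho\sum_{i\le j}b_iD(z_i,\rho).$$

An *alarm* occurs at time $j^2$ if $L_j>\Gamma(j^2)$. Set $\mu_n^{\rm al}=1$ if there is an alarm at some $j^2\le n$ such that all labels in $(j^2,n]$ equal one. Otherwise set $\mu_n^{\rm al}=\hat\mu_n$.

*Step 1: reliability.* By Lemma 7, an alarm at time $t$ has $\mathbb P_\rho$-probability at most $Ce^{-F(t)}$, where $F(t)=g(t)+t^{2/3}/2$ and $C$ is absolute. If $\rho>1-\delta$, overriding $\hat\mu_n$ causes an error smaller than $\delta$. If $\rho\le1-\delta$, an override at a large time $n$ has probability at most

$$C\sum_{t\le n}e^{-F(t)-\delta(n-t)}\le Cne^{-F(n)}.$$

Here we used that the concave function $F(t)+\delta(n-t)$ is minimized at an endpoint of $[0,n]$, and that $F(n)\le\delta n$. Summing over all times from $n$ onward gives $o(e^{-g(n)})$. Thus $\mu^{\rm al}$ is $g$-reliable.

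*Step 2: a pathwise bound.* We may assume $p_s>c$, since the value is nonnegative. Consider the policy that always accepts. Fix $y\in(0,p_s)$ and $y'\in(y,p)$ with $\theta(y')-\theta(y)>s$. Fix $K>0$ and put $N=B+\lceil KH\rceil$. We show that on the warm-start event $\bar Y_B\ge(p+y')/2$, under any adversary,

$$\bar Y_n\ge y-o(1)\quad\text{for all }B\le n\le N.\tag{8}$$

Let $j_0=\lceil\sqrt B\rceil$. The running mean changes by at most $2/j$ within block $j$, so $\bar z_{j_0}\ge y'$ for large $B$. Let $J$ be the first alarm index at least $j_0$, possibly infinite. Since $\mathcal U(1)=\{1\}$, all labels after $J^2$ equal one. It therefore suffices to show that $\bar z_j\ge y$ whenever $j_0\le j<J$ and $j^2\le N$.

Suppose that $j_2$ is the first index at which this fails. Let $j_1\in[j_0,j_2)$ be the last index with $\bar z_{j_1}\ge y'$. For $j_1\le j\le j_2$, the means $\bar z_j$ lie in a fixed compact subset of $(0,1)$. Put

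$$d_j=D(z_j,\bar z_j),\qquad u_j=\sqrt{2\Gamma(j^2)}/j.$$

Note that $u_j\downarrow0$. Taylor's theorem gives $D(z,m)\ge(z-m)^2/\big(2\tau(m)^2+2|z-m|\big)$, and so

$$|z_j-\bar z_j|\le\tau(\bar z_j)\sqrt{2d_j}+2d_j.$$

Also $\bar z_j-\bar z_{j-1}=b_j(z_j-\bar z_j)/(j-1)^2$. Using $\sqrt{2d_j}\le u_j/2+d_j/u_j$ and $u_j\to0$, we obtain, uniformly for $j_1<j\le j_2$,

$$|\theta(\bar z_j)-\theta(\bar z_{j-1})|\le(1+o(1))\frac{b_j}{j^2}\Big(\frac{u_j}2+\frac{d_j}{u_j}\Big).\tag{9}$$

The minimizing property of $L_{j-1}$ gives $L_j\ge L_{j-1}+b_jd_j$. There is no alarm in this range, so $\sum_{j_1<i\le j}b_id_i\le\Gamma(j^2)$. The weights $1/(j^2u_j)$ decrease, and concavity gives $\Gamma(j^2)-\Gamma((j-1)^2)\le b_ju_j^2/2$. Summation by parts over $j_1<j\le j_2$ therefore yields

$$\sum_j\frac{b_jd_j}{j^2u_j}\le\frac{u_{j_1}}2+\sum_j\frac{\Gamma(j^2)-\Gamma((j-1)^2)}{j^2u_j}\le\frac{u_{j_0}}2+\sum_j\frac{b_ju_j}{2j^2}.$$

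Furthermore,

$$\sum_j\frac{b_ju_j}{j^2}\le\int_B^N\sqrt{\frac{2\Gamma(t)}t}\,\frac{dt}t\le\Delta_B(N)+6\sqrt2\,B^{-1/6}=s+o(1).$$

Summing (9) gives $\theta(y')-\theta(y)\le s+o(1)$, a contradiction. This proves (8).

*Step 3: the value.* Let $S_t=Y_{B+1}+\cdots+Y_{B+t+1}$. The warm-start event holds w.h.p. On it, (8) gives $S_t\ge(t+1)(y-o(1))-B$ whenever $t+1\le KH$. Since

$$\frac1H\sum_{t\ge0}\bar\gamma^tY_{B+t+1}=\frac1{H^2}\sum_{t\ge0}\bar\gamma^tS_t$$

and $B/H\to0$, we obtain

$$\liminf V_B(\mu^{\rm al};H)\ge y\big(1-(1+K)e^{-K}\big)-c.$$

Let $K\to\infty$ and $y\uparrow p_s$. Together with Appendix B.5, this proves Theorem 5. □
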